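# Fast rates in multi-group learning for most costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-group predictor competes, on each of many overlapping groups, with the best benchmark for that group. Sun et al. (2026) obtain $1/n$ rates under a Bernstein condition that couples the groups. They also show that conditions on each group separately leave every learner at $1/\sqrt n$. We prove that this obstruction is confined to exceptional costs. Tilt the loss by one real parameter, which in binary classification sets the relative cost of the two errors. We construct one predictor that competes with any given benchmark on any given group at rate $\log(n|\mathcal F||\mathcal G|)/n_g$ for most costs, where $n_g$ is the expected sample size of the group. Nothing is assumed about the distribution. Against the best benchmark for each cost, the rate is $(\log|\mathcal F|/n_g)^{2/3}+\log|\mathcal G|/n_g$. Both rates have matching lower bounds for classes of at least polynomial size. They also hold for the ordinary zero-one loss after label noise of a small random level, and they extend to VC classes.

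## 1 Introduction

Multi-group learning (Rothblum and Yona, 2021) asks for one rule that does about as well, on each group of a large collection, as the best benchmark for that group. Two groups may favor different benchmarks, and the rule has to settle their disagreement on the intersection. A reduction to sleeping experts does so at rate $1/\sqrt n$, with a logarithmic price in the number of groups (Blum and Lykouris, 2020; Tosh and Hsu, 2022).

The known $1/n$ rates in multi-group classification assume this disagreement away. Most require a perfect benchmark on each group (Tosh and Hsu, 2022; Ardeshir et al., 2026; Bergam et al., 2026; Okoroafor, 2026b). Sun et al. (2026) only require a Bernstein condition over all mixtures of benchmark–group pairs. Even so, if two groups satisfy it, their best benchmarks have almost surely equal losses on the intersection. To see this, apply the condition for each group to the uniform mixture of the two optimal pairs.

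Sun et al. also give a reason for such a strong assumption. They exhibit two groups, each with a constant risk gap and a classical Bernstein condition, for which no learner beats $1/\sqrt n$.

In that example the groups compete for a point whose label is nearly a fair coin. The tie would disappear if one type of error cost slightly more than the other. It is not clear that this remedy works in general. The groups cut the space into exponentially many regions, most of which contain no data, and two benchmarks can be nearly tied at all costs at once. We show that it nevertheless works for every distribution.

### 1.1 The problem

We observe $n\ge3$ i.i.d. copies of $(X,Y)\in\mathcal X\times\mathcal Y$. Predictions lie in $\mathcal A=\{0,\dots,K\}$, and the loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is arbitrary. Let $\mathcal F$ be a finite class of at least two benchmarks $f:\mathcal X\to\mathcal A$. Let $\mathcal G$ be a finite collection of groups $g\subset\mathcal X$, with $p_g=\mathbb P(X\in g)>0$ and $n_g=np_g$.

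For a *cost* $\theta\in\Theta=[-1,1)$ and a possibly randomized predictor $h$, set
$$
\ell_\theta(a,y)=\ell(a,y)+\theta a,\qquad R_{g,\theta}(h)=\mathbb E[\ell_\theta(h(X),Y)\mid X\in g],
$$
$$
\mathcal E_{g,\theta}(h)=R_{g,\theta}(h)-R_{g,\theta}(f^\star_{g,\theta}),\qquad f^\star_{g,\theta}\in\operatorname*{argmin}_{f\in\mathcal F}R_{g,\theta}(f).
$$
The usual problem is the case $\theta=0$.

By *binary classification* we mean $\mathcal A=\mathcal Y=\{0,1\}$ with the zero-one loss. Then $\ell_\theta(a,y)-\theta y$ charges $1+\theta$ for a false positive and $1-\theta$ for a false negative. With $\beta(x)=2\mathbb P(Y=1\mid X=x)-1$,
$$
R_{g,\theta}(h)-R_{g,\theta}(f)=\mathbb E\big[(h(X)-f(X))(\theta-\beta(X))\mid X\in g\big].\tag{1}
$$

Our question is the following.

> Are fast rates available at most costs, whatever the distribution and however the groups overlap?

**Notation.** We write $\mathcal E^+=\max\{\mathcal E,0\}$, and $\langle\varphi\rangle_J=|J|^{-1}\int_J\varphi(\theta)\,d\theta$ for an interval $J\subset\Theta$. The letters $C,c$ denote universal positive constants. For a confidence level $\delta\in(0,1)$, let $L=\log(n|\mathcal F||\mathcal G|/\delta)$.

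**The meaning of "most costs".** A learner outputs a predictor $\hat h_\theta$ for each cost, and we bound $\langle\mathcal E^+_{g,\theta}(\hat h_\theta)\rangle_J$. Because of the positive part, beating the benchmarks at one cost cannot compensate for losing at another. A bound $\varepsilon$ therefore implies that the excess risk is at most $t\varepsilon$ outside a fraction $1/t$ of $J$.

### 1.2 Outline and contributions

Section 2 defines one predictor, which depends on neither $J$ nor $\delta$. Section 3 gives its guarantees, Section 4 the lower bounds, and Section 5 two extensions. Complete proofs are in the appendices.

**Fast rates with disagreeing groups.** Theorem 3 gives the rate $L/n_g$ against every benchmark on every group, with no assumption. Consequently, each of the two conditions that Sun et al. prove insufficient at $\theta=0$ is sufficient at most nearby costs (Corollary 5).

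**The number of groups always enters at the fast rate.** If the best benchmark changes often with the cost, the rate is $(\log|\mathcal F|/n_g)^{2/3}+\log|\mathcal G|/n_g$ (Theorem 6). The first term is already necessary for one group. The second replaces the term $\sqrt{\log|\mathcal G|/n_g}$, which is unavoidable at a fixed cost. The sleeping-experts reduction cannot give these rates, as it can be slow at every cost (Theorem 8).

**A smoothed analysis of the zero-one loss.** Take any distribution and add one-sided label noise at a small random level. The same rates then hold at $\theta=0$ (Theorem 9). Hard distributions are thus unstable in the sense of Spielman and Teng (2004), under a perturbation with a single parameter.

**Closest earlier work.** Panprediction serves all costs and all groups with one forecast, at the worst-case rate $1/\sqrt n$ (Balakrishnan et al., 2025; Noarov and Roth, 2026). For one group, Bousquet and Zhivotovskiy (2021) obtain fast rates without assumptions by allowing abstention.

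Okoroafor (2026a) proves swap regret $\tilde O(n^{1/3}\log^{2/3}|\mathcal F|)$ for all convex Lipschitz proper losses; see also Liu et al. (2026). Proper losses are mixtures of cost-weighted losses (Schervish, 1989), so our exponent $2/3$ for one group and binary labels is a close relative of that result. To our knowledge, the rate $L/n_g$, the additive term $\log|\mathcal G|/n_g$ and the smoothed guarantee have no earlier counterpart.

## 2 The predictor

The predictor forecasts the loss of each action and best-responds to the forecast. Forecasts are chosen to defeat a mixture of tests, as in defensive forecasting (Vovk et al., 2005).

### 2.1 Auxiliary facts: forecasts and ties

A forecast is a vector $v\in[0,1]^{\mathcal A}$. For $\theta\in\mathbb R$, let $a(v,\theta)$ be the smallest minimizer of $a\mapsto v_a+\theta a$. The gap of an action $b$ is
$$
\Delta(v,\theta,b)=v_b+\theta b-\min_{a}(v_a+\theta a).
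$$
The next lemma says that a forecast is nearly tied at few costs. It is in the spirit of the isolation lemma of Mulmuley et al. (1987).

**Lemma 1.** *Fix a forecast $v$.*

*(i) The map $a(v,\cdot)$ is nonincreasing, equal to $K$ on $(-\infty,-1)$ and to $0$ on $[1,\infty)$. Its set of jumps $\mathcal T(v)$ has at most $K$ points. Outside $\mathcal T(v)$ the minimizer is unique.*

*(ii) If $b\ne a(v,\theta)$, then $\Delta(v,\theta,b)\ge\operatorname{dist}(\theta,\mathcal T(v))$. For every $b$,*
$$
\Delta(v,\theta,b)\ge\int_\theta^\infty\mathbf 1\{a(v,t)>b\}\,dt+\int_{-\infty}^\theta\mathbf 1\{a(v,t)<b\}\,dt .
$$

*(iii) For disjoint intervals $I_j$, points $\theta_j\in I_j$ and actions $b_j\ne a(v,\theta_j)$,*
$$
\Big(\sum_j|I_j|\Big)^2\le4K\sum_j|I_j|\big(\Delta(v,\theta_j,b_j)+|I_j|\big).
$$

To a triple $(\theta,f,g)$ we attach three functions of $(x,v,y)$. They vanish when $x\notin g$. When $x\in g$, with $a=a(v,\theta)$ and $b=f(x)$, they are
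$$
\chi=\mathbf 1\{a\ne b\},\qquad\Delta=\Delta(v,\theta,b),\qquad\xi=(\ell(a,y)-v_a)-(\ell(b,y)-v_b).
$$
Then
$$
\mathbf 1\{x\in g\}\big(\ell_\theta(a,y)-\ell_\theta(b,y)\big)=\xi-\Delta,\qquad|\xi|\le2\chi.\tag{2}
$$
This decomposition is standard (Gopalan et al., 2023; Noarov et al., 2023). We will use the negative term $-\Delta$ to pay for the variance of $\xi$.

### 2.2 The construction

Let $w_0=2^{-\lceil\log_2n\rceil}\in(1/(2n),1/n]$. Dyadic intervals are obtained by repeatedly halving $\Theta$. Those of length $w_0$ are called *cells* and are not halved further.

*Step 1: Tests.* A test $e$ has a payoff $u_e$ and a penalty $s_e$, both functions of $(x,v,y)$. The prior $\rho$ draws each of the following two types with probability $1/2$.

A *partition test* is drawn as follows.

- Starting from $\Theta$, recursively halve each interval longer than a cell with probability $1/2$. This gives a partition $I_1<\dots<I_m$.
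- Independently draw uniform points $\theta_j\in I_j$ and uniform bits $\epsilon_j\in\{0,1\}$.
- Draw $f_1$ uniformly in $\mathcal F$. With probability $1/2$ let $f_j=f_{j-1}$, and otherwise draw $f_j$ afresh. Draw $g_1,\dots,g_m\in\mathcal G$ in the same way.

With $\chi_j,\Delta_j,\xi_j$ attached to $(\theta_j,f_j,g_j)$, set
$$
u_e=\frac1{128K}\sum_{j=1}^m\epsilon_j|I_j|\,\xi_j,\qquad s_e=\frac1{1024K}\sum_{j=1}^m\epsilon_j|I_j|\big(\Delta_j+|I_j|\chi_j\big).
$$

A *point test* uniformly draws a cell, a point $\theta$ in that cell, a pair $(f,g)$, and a rate $\lambda\in\{2^{-2},\dots,2^{-n-1}\}$. It has $u_e=\lambda\xi$ and $s_e=4\lambda^2\chi$. Point tests are only needed for Proposition 7.

For both types, let $\varphi_e(x,v)$ be obtained from $u_e$ by replacing each $\xi$ with the corresponding $\Delta$. It is convex in $v$.

*Step 2: Forecasts.* Start from $W_0\equiv1$. At round $t$ and for each $x$, let $v_t(x)$ be the least-norm minimizer over $[0,1]^{\mathcal A}$ of
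$$
H_{t,x}(v)=\int W_{t-1}(e)\,\varphi_e(x,v)\,d\rho(e).
$$
Then set $W_t(e)=W_{t-1}(e)\exp(u_e-s_e)$, with $u_e$ and $s_e$ evaluated at $(X_t,v_t(X_t),Y_t)$.

*Step 3: Online-to-batch conversion.* Draw $\tau$ uniformly in $\{1,\dots,n\}$, and $\theta'$ uniformly in the cell containing $\theta$. The output is
$$
\hat h_\theta(x)=a(v_\tau(x),\theta').
$$
Most of the analysis concerns $\tilde h_\theta(x)=a(v_\tau(x),\theta)$.

### 2.3 A generic guarantee

Let $\bar{\mathbb E}$ be the expectation over $\tau$ and a fresh pair $(X,Y)$, given the sample. Under it, functions are evaluated at $(X,V,Y)$ with $V=v_\tau(X)$. For a triple $(\theta,f,g)$, define
$$
D=\bar{\mathbb E}\chi,\qquad\Gamma=\bar{\mathbb E}\Delta,\qquad r=\bar{\mathbb E}[\xi-\Delta]=p_g\big(R_{g,\theta}(\tilde h_\theta)-R_{g,\theta}(f)\big).
$$

**Theorem 2 (Generic guarantee).** *The event*
$$
\Omega_\delta=\Big\{\int\exp\Big(\frac n2\,\bar{\mathbb E}[u_e-4s_e]\Big)d\rho(e)\le\delta^{-1/2}\Big\}
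$$
*has probability at least $1-\delta$. On it, the following holds.*

*Take any dyadic partition $I_1<\dots<I_m$, and let $I(\theta)$ be its interval containing $\theta$. Take any Borel set $B\subset\Theta$ and Borel maps $\theta\mapsto f_\theta$, $\theta\mapsto g_\theta$. Suppose that for all choices of $\theta_j\in I_j$, the sequences $(f_{\theta_j})_j$ and $(g_{\theta_j})_j$ have at most $k$ and $k'$ constant runs, respectively. Then, with $r,D,\Gamma$ evaluated at $(\theta,f_\theta,g_\theta)$,*
$$
\int_Br\,d\theta\le\frac12\int_B\big(|I(\theta)|D-\Gamma\big)d\theta+\frac{256K}n\Big(4m+k\log|\mathcal F|+k'\log|\mathcal G|+\log\frac1\delta\Big).\tag{3}
$$

**Proof sketch.** Lemma 1(iii) gives $u_e^2\le s_e$. The optimality of $v_t$ then keeps $\int W_t\,d\rho$ at most $1$, and a martingale transfers this bound to expectations. We restrict the integral to the tests that follow $B$, $f_\theta$ and $g_\theta$, and apply Jensen's inequality. See Appendix A. ∎

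**Discussion.** Mixtures of second-order exponential tests are familiar from Koolen and van Erven (2015). The tree prior is that of Willems et al. (1995), and the switching prior that of Herbster and Warmuth (1998). The point specific to our problem is that one test bets on many costs at once. Lemma 1(iii) lets it place a total stake independent of $n$, and it pays for the choice of a group only once.

## 3 Fast rates for most costs: upper bounds on excess risk

### 3.1 The $1/n$ rate

A *path with $k$ pieces* on $J$ is a map $\theta\mapsto f_\theta\in\mathcal F$ that is constant on each of $k$ intervals partitioning $J$. Risks are affine in $\theta$, so the best benchmarks can be chosen to form such a path. Let $k_g(J)\le|\mathcal F|$ be the least number of pieces needed.

**Theorem 3.** *For every distribution, on $\Omega_\delta$, for all groups $g$, all intervals $J\subset\Theta$ and all paths with $k$ pieces,*
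$$
\Big\langle\big(R_{g,\theta}(\hat h_\theta)-R_{g,\theta}(f_\theta)\big)_+\Big\rangle_J\le CK\,\frac{k\log(n|\mathcal F|)+\log(|\mathcal G|/\delta)}{|J|\,n_g}.
$$
*In particular, $\langle\mathcal E^+_{g,\theta}(\hat h_\theta)\rangle_J$ satisfies this bound with $k=k_g(J)$.*

The proof looks for a partition on which $|I(\theta)|D\le\Gamma+2/n$. This is a local Bernstein inequality for the learned forecast. By the next lemma, it always holds on a partition of logarithmic size.

**Lemma 4.** *Let $Q:\mathbb R\to[0,1]$ be nonincreasing and zero on $(1,\infty)$. Call a dyadic interval $I$ bad if some $\theta$ in its closure satisfies*
$$
|I|\,Q(\theta)>\frac1n+\int_\theta^\infty Q(t)\,dt .
$$
*There are at most $6\log(1+4n)$ bad intervals, over all lengths together.*

**Proof sketch of Theorem 3.** For a fixed benchmark, $D$ is a sum of two monotone functions of $\theta$, and $\Gamma$ dominates the sum of their tail integrals. We halve intervals until none is bad. Then $m\le Ck\log n$, and the integral on the right of (3) is $O(1/n)$. See Appendix B. ∎

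We now turn to the two conditions that Sun et al. (2026, Section 4) show to be insufficient. Both concern one group at the cost $\theta=0$. Write $f_g^\star=f^\star_{g,0}$.

**Corollary 5.** *On $\Omega_\delta$, the following holds for each group $g$, with no assumption on the other groups.*

*(i) Risk gap. Suppose that $\mathcal E_{g,0}(f)\ge\kappa_g\in(0,1]$ for every $f\in\mathcal F$ that is not almost surely equal to $f_g^\star$ on $g$. Then, for $J=\{|\theta|<\kappa_g/K\}$,*
$$
\langle\mathcal E^+_{g,\theta}(\hat h_\theta)\rangle_J\le\frac{CK^2L}{\kappa_g\,n_g}.
$$

*(ii) Bernstein condition. In binary classification, suppose that for some $\gamma_g\ge1$ and $\alpha\in(0,1]$,*
$$
\forall f\in\mathcal F,\qquad\mathbb P\big(f(X)\ne f_g^\star(X)\mid X\in g\big)\le\gamma_g\,\mathcal E_{g,0}(f)^\alpha.\tag{4}
$$
*Let $\varepsilon=(\gamma_gL/n_g)^{1/(2-\alpha)}$ and assume $\varepsilon\le1$. Then $\langle\mathcal E^+_{g,\theta}(\hat h_\theta)\rangle_J\le C\varepsilon$ for $J=\{|\theta|<\varepsilon^{1-\alpha}/\gamma_g\}$.*

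For $\alpha=1$, condition (4) is the expert-wise Bernstein condition of Sun et al. The rate is then $\gamma_gL/n_g$, on a window that does not shrink with $n$. Their counterexample satisfies (4) with $\gamma_g=6$.

### 3.2 Competing with the best benchmark at each cost

**Theorem 6.** *For every distribution, on $\Omega_\delta$, the following holds for every interval $J\subset\Theta$. Write $\sigma=|J|$ and $L_\sigma=\log\big(2|\mathcal F||\mathcal G|/(\sigma\delta)\big)$. For all $g\in\mathcal G$,*
$$
\langle\mathcal E^+_{g,\theta}(\hat h_\theta)\rangle_J\le CK\bigg[\sigma^{-1/3}\Big(\frac{\log|\mathcal F|}{n_g}\Big)^{2/3}+\frac{L_\sigma}{\sigma n_g}\bigg].\tag{5}
$$
*Moreover,*
$$
\Big\langle\max_{g\in\mathcal G}\,p_g\,\mathcal E^+_{g,\theta}(\hat h_\theta)\Big\rangle_J\le CK\bigg[\sigma^{-1/3}\Big(\frac{\log(|\mathcal F||\mathcal G|)}{n}\Big)^{2/3}+\frac{L_\sigma}{\sigma n}\bigg].\tag{6}
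$$

In Theorem 3 and in (5), the exceptional costs may depend on the group. In (6), one exceptional set serves all groups.

**Proof sketch.** Cover $J$ by dyadic intervals of length $w$. The integral on the right of (3) is at most $Kp_gw^2$. Choosing a benchmark on each interval costs about $K\sigma\log|\mathcal F|/(wn)$. We balance these terms. See Appendix B. ∎

### 3.3 The exceptional costs

The same predictor keeps the slow rate at every cost.

**Proposition 7.** *On $\Omega_\delta$, for all $g$ and all $\theta\in\Theta$,*
$$
\mathcal E_{g,\theta}(\hat h_\theta)\le C\sqrt{\frac{qL}{n_g}}+\frac{CKL}{n_g},\qquad\text{where }q=\mathbb P\big(\hat h_\theta(X)\ne f^\star_{g,\theta}(X)\mid X\in g\big)\le1 .
$$

In binary classification, suppose that $f_g^\star$ is a Bayes classifier on $g$ and that $|\beta|\ge b>0$ there. Then $q\le\mathcal E_{g,0}(\hat h_0)/b$ at $\theta=0$, so $\mathcal E_{g,0}(\hat h_0)\le CL/(bn_g)$. This recovers the Bayes–Massart rate of Sun et al., with $\log n$ in place of $\log\log n$.

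## 4 Lower bounds on excess risk

Here a learner is any rule that maps the sample and the cost to a randomized predictor $\hat h_\theta$.

**Theorem 8.** *Consider binary classification. Let $J=[-\sigma/2,\sigma/2]$ with $\sigma\in(0,1]$, let $p\in(0,1/2]$, and let $m,d\ge1$ and $N\ge64$ be integers. In each item there are classes $\mathcal F,\mathcal G$ and a finite family of distributions such that every learner obeys the stated bound under some member of the family.*

*(i) With one group, $p_g=p$, $|\mathcal F|\le m2^d$ and $k_g(J)\le2m+1$,*
$$
\mathbb E\langle\mathcal E^+_{g,\theta}(\hat h_\theta)\rangle_J\ge\frac c\sigma\min\Big\{\frac{\sigma^2}{m^2},\frac{md}{n_g}\Big\}.
$$

*(ii) With $|\mathcal F|=2$ and $2N$ groups of probability $p$, for some group $g$,*
$$
\mathbb E\langle\mathcal E^+_{g,\theta}(\hat h_\theta)\rangle_J\ge\frac c\sigma\min\Big\{\sigma^2,\frac{\log|\mathcal G|}{n_g}\Big\}.
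$$

*(iii) With $|\mathcal F|=2$ and $|\mathcal G|\le m2^d$,*
$$
\mathbb E\Big\langle\max_gp_g\,\mathcal E^+_{g,\theta}(\hat h_\theta)\Big\rangle_J\ge\frac c\sigma\min\Big\{\frac{\sigma^2}{m^2},\frac{md}{n}\Big\}.
$$

*(iv) With $|\mathcal F|=2$, $\mathcal G=\{\mathcal X\}$ and $k_g(J)=1$, if the learner outputs mixtures of benchmarks with weights independent of $x$, then $\mathbb E\langle\mathcal E^+_{g,\theta}(\hat h_\theta)\rangle_J\ge1/(16\sqrt n)$.*

To compare with Section 3, take $\log n\le d\le\sigma^2n_g$, so that $\log(n|\mathcal F|)\le3d$ whenever $m\le n$. For $m^3d\le\sigma^2n_g$, item (i) matches the first term of Theorem 3. For $m=\lceil(\sigma^2n_g/d)^{1/3}\rceil$, it gives $c\sigma^{-1/3}(d/n_g)^{2/3}$ and matches the first term of (5).

Item (ii) matches the dependence on $|\mathcal G|$ in both bounds, and item (iii) matches (6). Item (iv) covers empirical risk minimization and the sleeping-experts reduction, even when they are rerun at each cost.

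We do not know whether the term $\log n$ in Theorem 3 is needed for classes of subpolynomial size.

## 5 Extensions

**The zero-one loss under a random noise level.** Given a distribution $P$ with binary labels, let $P^\nu$ be obtained by setting the label to $1$ with probability $\nu$, independently of $(X,Y)$.

**Theorem 9.** *Consider binary classification and $\sigma\in(0,1/2]$. There is a learner $\hat h$, depending on neither $P$ nor $\nu$, such that for every $P$ and every $g$,*
$$
\frac1\sigma\int_0^\sigma\mathbb E_{P^\nu}\big[\mathcal E^+_{g,0}(\hat h)\big]\,d\nu\le C\bigg[\sigma^{-1/3}\Big(\frac{\log|\mathcal F|}{n_g}\Big)^{2/3}+\frac{\log(|\mathcal F||\mathcal G|/\sigma)}{\sigma n_g}\bigg].
$$
*Both the sample and the zero-one excess risk are taken under $P^\nu$. If $(P,g)$ satisfies (4) with $\alpha=1$, and $\sigma\le1/(2+2\gamma_g)$, the left side is also at most $C\log(n|\mathcal F||\mathcal G|)/(\sigma n_g)$.*

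**Infinite classes.** We make the usual measurability assumptions.

**Theorem 10.** *In binary classification, let $\mathcal F$ and $\mathcal G$ have VC dimensions at most $d_{\mathcal F}\ge1$ and $d_{\mathcal G}\ge1$. There is a learner using $2n$ observations for which Theorem 3, Corollary 5 and Theorem 6 hold with probability at least $1-2\delta$, with $d_{\mathcal F}\log n$ and $d_{\mathcal G}\log n$ in place of $\log|\mathcal F|$ and $\log|\mathcal G|$.*

## Appendix A. Proofs of the results of Section 2

### A.1 Proof of Lemma 1

The function $\theta\mapsto\min_a(v_a+\theta a)$ is concave and piecewise affine. Its right derivative is the smallest minimizer, and its left derivative is the largest. Together with $v\in[0,1]^{\mathcal A}$, this gives (i).

For (ii), note that $\Delta(v,\cdot,b)$ is nonnegative, with right derivative $b-a(v,\cdot)$. Suppose $a(v,\theta)>b$, and let $t^*\in\mathcal T(v)$ be the first point where $a(v,\cdot)\le b$. The slope is at most $-1$ on $[\theta,t^*)$, so $\Delta(v,\theta,b)\ge t^*-\theta$. This is the first integral, and the second one vanishes. The case $a(v,\theta)<b$ is symmetric. If $a(v,\theta)=b$, both integrals vanish.

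For (iii), let $U=\bigcup_jI_j$. By (ii), $\operatorname{dist}(\theta,\mathcal T(v))\le\Delta(v,\theta_j,b_j)+|I_j|$ on $I_j$. The points within distance $t$ of $\mathcal T(v)$ have measure at most $2Kt$. Hence
$$
\sum_j|I_j|\big(\Delta(v,\theta_j,b_j)+|I_j|\big)\ge\int_U\operatorname{dist}(\theta,\mathcal T(v))\,d\theta\ge\int_0^\infty(|U|-2Kt)_+\,dt=\frac{|U|^2}{4K}.\qquad∎
$$

### A.2 Proof of Theorem 2

*Step 1: $u_e^2\le s_e\le1/4$.* For point tests this follows from $|\xi|\le2\chi$ and $\lambda\le1/4$. For partition tests, Lemma 1(iii) applied to the indices with $\epsilon_j\chi_j=1$ gives
$$
u_e^2\le\frac4{(128K)^2}\Big(\sum_j\epsilon_j|I_j|\chi_j\Big)^2\le\frac{16K}{(128K)^2}\sum_j\epsilon_j|I_j|(\Delta_j+|I_j|\chi_j)=s_e .
$$
Since $\Delta_j\le K+1$ and $\sum_j|I_j|=2$, we also have $s_e\le2(K+3)/(1024K)\le1/4$.

*Step 2: $\int W_n\,d\rho\le1$.* Fix $t$, $x$ and $y$. Let $v=v_t(x)$ and $\boldsymbol\ell=(\ell(a,y))_a\in[0,1]^{\mathcal A}$.

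If $\theta\notin\mathcal T(v)$, then $\Delta(\cdot,\theta,b)$ is differentiable at $v$. Its gradient is the unit vector of $b$ minus that of $a(v,\theta)$. For $\rho$-almost every test, none of its costs lies in the finite set $\mathcal T(v)$. For these tests, the derivative of $\varphi_e(x,\cdot)$ at $v$ in the direction $\boldsymbol\ell-v$ equals $-u_e(x,v,y)$.

The functions $\varphi_e$ are uniformly Lipschitz and $W_{t-1}$ is bounded, so we may differentiate under the integral. Since $v$ minimizes $H_{t,x}$ over the cube,
$$
\int W_{t-1}(e)\,u_e(x,v,y)\,d\rho(e)\le0 .
$$
By Step 1, $|u_e|\le1/2$ and $\exp(u_e-s_e)\le\exp(u_e-u_e^2)\le1+u_e$. Thus $\int W_t\,d\rho\le\int W_{t-1}\,d\rho$.

*Step 3: The probability of $\Omega_\delta$.* We use an exponential-moment argument in the style of Zhang (2006). The inequality $\exp(z)\le1+z+z^2$ for $z\le1$, together with Step 1, gives
$$
\exp(s_e-u_e)\le1+s_e-u_e+2s_e^2+2u_e^2\le1-u_e+4s_e .
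$$
Let $Z_t(e)$ be the conditional expectation of $\exp(s_e-u_e)$ at round $t$, given the first $t-1$ observations. The map $v_t$ depends only on those observations. Therefore
$$
\prod_{t=1}^nZ_t(e)^{-1}\ge\exp\big(n\,\bar{\mathbb E}[u_e-4s_e]\big).
$$
The variable $M(e)=W_n(e)^{-1}\prod_tZ_t(e)^{-1}$ is the terminal value of a nonnegative martingale of mean $1$. By Markov's inequality, $\int M\,d\rho\le1/\delta$ with probability at least $1-\delta$. In that case, the Cauchy–Schwarz inequality and Step 2 give
$$
\int\exp\Big(\frac n2\bar{\mathbb E}[u_e-4s_e]\Big)d\rho\le\int\sqrt{W_nM}\,d\rho\le\delta^{-1/2}.
$$

*Step 4: Proof of (3).* This step is deterministic on $\Omega_\delta$, so all the objects chosen may depend on the sample.

The prior probability of drawing a partition test with the given partition is at least $\frac12\,2^{-(2m-1)}=4^{-m}$. For each value of $(\theta_j)_j$, keep only the test with
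$$
\epsilon_j=\mathbf 1\{\theta_j\in B\},\qquad f_j=f_{\theta_j},\qquad g_j=g_{\theta_j}.
$$
Its conditional probability is at least $8^{-m}|\mathcal F|^{-k}|\mathcal G|^{-k'}$.

Since $\bar{\mathbb E}\xi=r+\Gamma$, the average of $\bar{\mathbb E}[u_e-4s_e]$ over the uniform points $\theta_j\in I_j$ is
$$
A=\frac1{128K}\int_B\Big(r+\frac\Gamma2-\frac{|I(\theta)|D}2\Big)d\theta .
$$
Jensen's inequality gives $32^{-m}|\mathcal F|^{-k}|\mathcal G|^{-k'}\exp(nA/2)\le\delta^{-1/2}$. Taking logarithms and using $\log32\le4$ proves (3). ∎

## Appendix B. Proofs of the results of Section 3

### B.1 From $\tilde h$ to $\hat h$

A difference of two risks is $K$-Lipschitz in $\theta$ and bounded by $2K$. So for $\theta$ in a cell $I$ and any $f$,
$$
R_{g,\theta}(\hat h_\theta)-R_{g,\theta}(f)\le\frac{\langle r(\cdot,f,g)\rangle_I}{p_g}+\frac Kn.\tag{7}
$$

Consider the integrals over $J$ in Theorems 3 and 6. Take a cell $I\subset J$ on which, in the case of Theorem 3, the path is constant. Positive parts and maxima are convex, so by (7) the integral over $I$ for $\hat h$ exceeds that for $\tilde h$ by at most $K|I|/n$.

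At most $k+1$ other cells meet $J$ in Theorem 3, and at most two in Theorem 6. Each contributes at most $2K/n$. The stated bounds absorb these terms, so it suffices to prove both theorems for $\tilde h$.

### B.2 Proof of Lemma 4

Let $\Phi(\theta)=1/n+\int_\theta^\infty Q$ and $\psi=Q/\Phi$. Then
$$
\int_{-3}^1\psi=\log\frac{\Phi(-3)}{\Phi(1)}\le\log(1+4n).
$$
Let $I$ be bad, with length $w$ and witness $\theta$. Every $t$ in the translate $I-w\subset[-3,1]$ satisfies $0\le\theta-t\le2w$. Since $Q$ is nonincreasing,
$$
\Phi(t)\le\Phi(\theta)+2wQ(t)<wQ(\theta)+2wQ(t)\le3wQ(t).
$$
Thus $1/w<3\psi$ on $I-w$.

For a given $w$ these translates are disjoint. The number of bad intervals of length $w$ is therefore at most $\int_{-3}^1w^{-1}\mathbf 1\{w^{-1}<3\psi(t)\}\,dt$. The sum of the integrands over all powers of two $w$ is at most $6\psi(t)$. ∎

### B.3 Proof of Theorem 3

Fix $g$. For each of the at most $k$ benchmarks $f$ on the path, define on $\mathbb R$
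$$
D_>(\theta)=\bar{\mathbb P}\big(X\in g,\ a(V,\theta)>f(X)\big),\qquad D_<(\theta)=\bar{\mathbb P}\big(X\in g,\ a(V,\theta)<f(X)\big).
$$
Then $D=D_>+D_<$, and Lemma 1(ii) gives
$$
\Gamma(\theta,f,g)\ge\int_\theta^\infty D_>+\int_{-\infty}^\theta D_< .
$$
By Lemma 1(i), Lemma 4 applies to $D_>$. It also applies to $D_<$ after the reflection $\theta\mapsto-\theta$, which permutes the closures of dyadic intervals.

Starting from $\Theta$, halve every interval that is bad for one of these $2k$ functions. A bad interval is longer than $1/n$, so no cell is halved. The final partition has $m\le1+12k\log(1+4n)$ intervals. For every $\theta$ and every benchmark on the path, it satisfies $|I(\theta)|D\le\Gamma+2/n$.

Extend the path to $\Theta$ by its first and last values. Apply (3) with $g_\theta=g$, $k'=1$ and $B=\{\theta\in J:r(\theta,f_\theta,g)>0\}$. This gives
$$
\int_Jr_+\,d\theta\le\frac2n+\frac{256K}n\Big(4m+k\log|\mathcal F|+\log\frac{|\mathcal G|}\delta\Big).
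$$
Divide by $p_g|J|$. ∎

### B.4 Proof of Corollary 5

We apply Theorem 3 to the constant path $f_g^\star$, and use
$$
\mathcal E^+_{g,\theta}(h)\le\big(R_{g,\theta}(h)-R_{g,\theta}(f_g^\star)\big)_++\mathcal E_{g,\theta}(f_g^\star).
$$

In (i), risk differences move by at most $K|\theta|<\kappa_g$ on $J$. So the last term vanishes.

In (ii), let $f\in\mathcal F$ and $z=\mathcal E_{g,0}(f)$. For $\theta\in J$, condition (4) gives
$$
R_{g,\theta}(f_g^\star)-R_{g,\theta}(f)\le|\theta|\gamma_gz^\alpha-z\le\varepsilon^{1-\alpha}z^\alpha-z\le\varepsilon .
$$
So the last term is at most $\varepsilon$. Finally, $L/(|J|n_g)=\varepsilon/2$. ∎

### B.5 Proof of Theorem 6

Let $w\in[w_0,2]$ be a power of two. Starting from $\Theta$, halve every interval that is longer than $w$ and meets $J$. At most $\sigma/w'+2$ dyadic intervals of length $w'$ meet $J$. Therefore
$$
m\le1+\sigma/w+2\log_2(2/w)\le1+3\sigma/w+2\log_2(2/\sigma).
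$$
Take $f_\theta=f^\star_{g,\theta}$ on $J$ and a fixed benchmark elsewhere. Take $g_\theta=g$ and $B=\{\theta\in J:r>0\}$. We may use $k\le\sigma/w+4$ and $k'=1$ in (3).

By Lemma 1(ii),
$$
w\chi-\Delta\le\mathbf 1\{X\in g\}\big(w-\operatorname{dist}(\theta,\mathcal T(V))\big)_+ .
$$
Integrating in $\theta$ and taking expectations gives $\int_B(wD-\Gamma)\,d\theta\le Kp_gw^2$. Thus (3) yields
$$
p_g\int_J\mathcal E^+_{g,\theta}(\tilde h_\theta)\,d\theta\le CK\Big(p_gw^2+\frac{\sigma\log|\mathcal F|}{wn}+\frac{L_\sigma}n\Big).
$$

Let $w_*=(\sigma\log|\mathcal F|/n_g)^{1/3}$, and choose the smallest admissible $w\ge\min\{w_*,2\}$. Then $w\le\max\{2w_*,1/n\}$ and $\sigma/w\le\sigma/w_*+1$. The right side is at most $CK(p_gw_*^2+L_\sigma/n)$, which proves (5).

For (6), let $(f_\theta,g_\theta)$ maximize $r(\theta,\cdot,\cdot)$ on $J$ and be a fixed pair elsewhere. Now $k,k'\le\sigma/w+4$, and $\int_B(wD-\Gamma)\,d\theta\le Kw^2$. The same computation applies, with $1$ in place of $p_g$ and $\log(|\mathcal F||\mathcal G|)$ in place of $\log|\mathcal F|$. ∎

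### B.6 Proof of Proposition 7

Let $I$ be the cell of $\theta$ and $f=f^\star_{g,\theta}$, so that $\langle D(\cdot,f,g)\rangle_I=p_gq$. The point tests with given $(I,f,g,\lambda)$ have prior mass at least $1/(8n^2|\mathcal F||\mathcal G|)$. On $\Omega_\delta$, Jensen's inequality gives
$$
\frac n2\big\langle\lambda(r+\Gamma)-16\lambda^2D\big\rangle_I\le4L .
$$
Since $\Gamma\ge0$, we get $\langle r\rangle_I/p_g\le16\lambda q+8L/(\lambda n_g)$. The grid contains a rate $\lambda$ within a factor two of $\min\{1/4,\sqrt{L/(qn_g)}\}$. We choose it and conclude with (7). ∎

## Appendix C. Proof of the lower bounds

We use two facts. First, if $\mathcal F$ contains a Bayes classifier on $g$ at cost $\theta$, then (1) gives
$$
\mathcal E_{g,\theta}(h)=\mathbb E\Big[|\beta(X)-\theta|\;\mathbf 1\big\{h(X)\ne\mathbf 1\{\beta(X)>\theta\}\big\}\Bigm|X\in g\Big].\tag{8}
$$
Second, two label distributions with parameters $\beta,\beta'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $(\beta-\beta')^2/(1-\beta'^2)\le\frac43(\beta-\beta')^2$. In each construction, any remaining mass is put on a point outside all groups, with label $0$.

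**Item (i).** Let $g$ consist of $m$ blocks of $d$ points $(j,i)$, each of mass $p/(md)$. Let $\mathcal F$ contain the classifiers that, for some $j$, equal $0$ before block $j$ and $1$ after it. Then $|\mathcal F|\le m2^d$.

Cut $J$ into $m$ equal intervals with midpoints $c_1<\dots<c_m$. For $\omega\in\{\pm1\}^{m\times d}$, set
$$
\beta(j,i)=c_j+\zeta\,\omega_{j,i},\qquad\zeta=\min\Big\{\frac\sigma{2m},\frac14\sqrt{\frac{md}{np}}\Big\}.
$$
At every $\theta\in J$, the class contains a Bayes classifier on $g$. Since $\beta$ takes at most $2m$ values on $g$, we have $k_g(J)\le2m+1$.

Flipping one sign changes the law of the sample by a divergence of at most $\frac{np}{md}\cdot\frac{16}3\zeta^2\le\frac13$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Take $\omega$ uniform and $|\theta-c_j|\le\zeta/2$. The Bayes label of $(j,i)$ is then $\mathbf 1\{\omega_{j,i}=1\}$, and any learner misses it with probability at least $1/4$. By (8), block $j$ contributes at least $\zeta/(8m)$ to the expected excess risk. Integrating over the $m$ disjoint windows of length $\zeta$ gives $\zeta^2/8$. Some $\omega$ attains at least this value.

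**Item (iii).** Use the same distributions with $p=1$. Let $\mathcal F$ be the two constants, and $\mathcal G$ the nonempty subsets of single blocks. The two sets $\{(j,i):\omega_{j,i}=\pm1\}$ partition block $j$. For $|\theta-c_j|\le\zeta/2$, a constant is Bayes on each of them. So $\max_gp_g\mathcal E^+_{g,\theta}$ is at least half the contribution of block $j$, and the previous computation applies.

**Item (ii).** We use the groups of Sun et al. (2026, Appendix D.3). With probability $2p$, let $X$ be uniform on $\{\pm1\}^N$. The groups are $g_{j,\pm}=\{x:x_j=\pm1\}$, and $\mathcal F$ consists of the two constants. On the cube, let $\beta=0$ under $P_0$, and $\beta(x)=\zeta x_j$ under $P_j$, where
$$
\zeta=\min\Big\{\frac\sigma2,\frac14\sqrt{\frac{\log(N/4)}{np}}\Big\}.
$$
Then $\mathrm{KL}(P_j^{\otimes n}\|P_0^{\otimes n})\le\frac16\log(N/4)$.

Fix $|\theta|\le\zeta/2$. Let $S_j$ be the mean of $(2\hat h_\theta(x)-1)x_j$ over the cube and the randomization of the predictor. By (8), under $P_j$,
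$$
\mathcal E_{g_{j,+},\theta}(\hat h_\theta)+\mathcal E_{g_{j,-},\theta}(\hat h_\theta)\ge\zeta(1-S_j)/2 .
$$
Bessel's inequality gives $\sum_jS_j^2\le1$. So at most four of the events $A_j=\{S_j\ge1/2\}$ occur together.

Let $\pi_1$ and $\pi_0\le4/N$ be the averages over $j$ of $P_j^{\otimes n}(A_j)$ and $P_0^{\otimes n}(A_j)$. Data processing and the convexity of the divergence give
$$
\pi_1\log(N/4)-\log2\le\tfrac16\log(N/4).
$$
As $N\ge64$, we get $\pi_1\le1/2$. The sum of the two excess risks thus has mean at least $\zeta/8$, on average over $j$. After integration over $|\theta|\le\zeta/2$, some $j$ and one of its two groups have an expected integral of at least $\zeta^2/16$.

**Item (iv).** Let $X$ be uniform on $\{1,2\}$ and $f_i(x)=\mathbf 1\{x=i\}$. Set $\beta(1)=-\beta(2)=\omega\zeta$, with $\omega=\pm1$ and $\zeta=1/(4\sqrt n)$. By (1), $R_{g,\theta}(f_2)-R_{g,\theta}(f_1)=\omega\zeta$ at every cost.

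The two laws of the sample are at total variation distance at most $1/2$. So at every cost, the expected weight of the worse benchmark is at least $1/4$ on average over $\omega$. The excess risk is $\zeta$ times this weight. ∎

## Appendix D. Proofs of the extensions

### D.1 Proof of Theorem 9

The learner draws $\theta$ uniformly in $J=[0,\sigma]$. It sets each training label to $1$ independently with probability $\theta$, runs the construction of Section 2, and outputs $\hat h_\theta$.

The modified sample has law $P^z$ with $z=\nu+\theta-\nu\theta\in[0,2\sigma]$. Let $\beta^z$ denote the function $\beta$ under $P^z$. Then
$$
\theta-\beta^z=-(1-\theta)\beta^\nu .
$$
By (1), the excess risk at cost $\theta$ under $P^z$ is $1-\theta$ times the zero-one excess risk under $P^\nu$.

Let $\Psi(z,\theta)=\mathbb E_{P^z}[\mathcal E^+_{g,\theta}(\hat h_\theta)]$. For fixed $\theta$ we have $dz=(1-\theta)\,d\nu$, and $1-\theta\ge1/2$. The quantity to bound is therefore at most
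$$
\frac1{\sigma^2}\int_0^\sigma\!\!\int_0^\sigma\frac{\Psi(z,\theta)}{1-\theta}\,d\nu\,d\theta\le\frac4{\sigma^2}\int_0^{2\sigma}\!\!\int_0^\sigma\Psi(z,\theta)\,d\theta\,dz\le8\sup_{z\le2\sigma}\langle\Psi(z,\cdot)\rangle_J .
$$
The predictor does not depend on $\delta$, and (5) is affine in $\log(1/\delta)$. Integrating this tail bound under each $P^z$ proves the first claim.

For the second, write $\theta-\beta^z=-(1-z)\beta+\theta-z$, and let $f_g^\star$ be the best benchmark under $P$. For all $z\le2\sigma$ and $\theta\in J$, condition (4) gives, under $P^z$,
$$
R_{g,\theta}(f)-R_{g,\theta}(f_g^\star)\ge\Big(\frac{1-2\sigma}{\gamma_g}-2\sigma\Big)\mathbb P\big(f(X)\ne f_g^\star(X)\mid X\in g\big)\ge0 .
$$
So $k_g(J)=1$ under each $P^z$, and we use Theorem 3 in place of (5). ∎

### D.2 Proof of Theorem 10

We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a class of sets of VC dimension at most $d\ge1$, with probability at least $1-\delta$, every set that contains none of $n$ i.i.d. points has probability at most $C(d\log n+\log(1/\delta))/n$. The symmetric differences of such a class have VC dimension at most $10d$ (see Sun et al., 2026, Appendix F).

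Use the first $n$ observations to pick one representative $f'$ for each labeling induced by $\mathcal F$, and one representative $g'$ for each subset induced by $\mathcal G$. By Sauer's lemma, the two finite classes have log-cardinalities at most $2d_{\mathcal F}\log n$ and $2d_{\mathcal G}\log n$. With probability at least $1-\delta$, for all $f$ and $g$,
$$
\mathbb P\big(f(X)\ne f'(X)\big)+\mathbb P(X\in g\triangle g')\le\varepsilon:=C\,\frac{(d_{\mathcal F}+d_{\mathcal G})\log n+\log(1/\delta)}n .
$$

Run the predictor on the other $n$ observations with the finite classes. Loss differences are at most $2$ in absolute value, so for every $h$ and $\theta$,
$$
p_g\big(R_{g,\theta}(h)-R_{g,\theta}(f)\big)\le p_{g'}\big(R_{g',\theta}(h)-R_{g',\theta}(f')\big)+2\varepsilon ,
$$
where the product on the right is zero if $p_{g'}=0$.

Now apply Theorems 3 and 6 conditionally on the first half of the sample. A path with $k$ pieces is represented by a path with at most $k$ pieces, and the stated bounds absorb $2\varepsilon$. In (5) multiplied by $p_{g'}$, the inequality $p_{g'}^{1/3}\le p_g^{1/3}+\varepsilon^{1/3}$ replaces $p_{g'}$ by $p_g$ at a further price of at most $C\varepsilon/\sigma$, which is also absorbed. Corollary 5 follows from Theorem 3 as before. ∎
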